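# Ghosts Are Unavoidable: Communication Bounds for Exact Attention on High-Degree Graphs with Smoothly Coded Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed graph neural network (GNN) systems bring the two ends of each edge together by copying vertex data to other machines as *ghosts*. A protocol could instead send nonlinear mixtures of many vertices and never form an edge's score. This paper bounds what such coding can save for one layer of dot-product softmax attention. We assume exact real arithmetic, and allow arbitrary smooth messages and any number of rounds.

We show that every such protocol, on every graph, yields a ghost layout. Suppose there are $P$ workers, queries and keys have width $d$, and the average degree is at least $5P2^Pd/\varepsilon^2$, a threshold independent of the number $N$ of vertices. If worker $j$ receives $r_j$ words, then at most $r_j/((1-\varepsilon)d)$ ghosts at each worker $j$ cover all but an $\varepsilon$ fraction of the edges. On evenly distributed Ramanujan graphs above the threshold, for small $\varepsilon$ and square $P\ge4$, the optimal load is therefore $\Theta(dN/\sqrt P)$ when values are no wider than keys. This is a factor of order $\sqrt P$ beyond two-party cut bounds. A threshold linear in $d$ is necessary. Whether it must be exponential in $P$ remains open.

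## 1 Introduction

Dorylus [1] trains GNNs on partitioned graphs with CPU servers and serverless threads. Each server buffers copies of remote vertices, and a thread that runs `ApplyEdge` fetches the data of both endpoints. Its authors found that the time spent in `Scatter` depends on the number of ghosts as well as on the number of cut edges. Other designs distribute the copies differently, using vertex cuts [2] or processor grids [3].

These designs treat communication as a graph partitioning problem. That view is justified only if no other kind of message does much better, and there are reasons for doubt:

- Coding reduces traffic in other distributed computations [4].
- Some edge functions need no ghosts. If the exponential in attention is replaced by a fixed polynomial, then on a complete graph the workers need only add up moments of their keys and values. The number of moments does not depend on the graph's size.

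**Is Partitioning the Right Problem?** We answer this question for exact softmax attention on graphs of high degree. We use the multiparty form of Abelson's model [5], in which a message may be any smooth function of what its sender has seen. There are two challenges.

The *first* challenge is *how to attribute edges to a worker whose messages are arbitrary*. The protocol need not compute any score, so there are no edge operations to count. Counting parameters does not help on bounded-degree graphs either: one worker's Jacobian can have order $N^2$ entries, while the graph has order $N$ edges. We instead reduce the protocol's differential identities modulo a prime $p$. There, the $p$-th power of a derivation is again a derivation. Such powers rescale the attention weights while fixing all inputs, and they let us assign a set of edges to each worker.

The *second* challenge is *how to rule out edges that the workers handle only jointly*. For each worker, we choose derivations that pass through its local computations by the chain rule. Applying one per worker to the output produces a tensor. This tensor is diagonal on the unassigned edges, while the traffic bounds its partition rank.

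**Results.** Theorem 1 turns any exact smooth protocol with total traffic $Q$ into a ghost layout. Each worker pays at least $(1-\varepsilon)d$ received words per ghost, and at most $2^{P+1}(Q+N)+Q/\varepsilon$ edges remain uncovered. This holds on every graph and for every initial placement. It holds even if the protocol computes only a squared-error loss or its gradient.

Above the degree threshold, Theorem 2 places the optimal load between two graph partitioning quantities. On sufficiently good expanders, with even placement and square $P\ge 4$, they nearly coincide (Corollary 3). For scalar values, the grid layout is then optimal within a factor that tends to $1+3/(2d)$ as $\varepsilon\to0$. Proposition 4 shows that the conclusion can fail at degree $d/P$.

**Key Takeaway.** Fix the number of workers. Once the degree is a large enough multiple of the width, an exact smooth protocol for attention can have low traffic only if almost all edges admit a partition with few ghosts.

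## 2 Background

**Attention Layer.** Let $G=(V,E)$ be a directed graph on $N$ vertices without parallel edges. Self-loops are allowed, and every vertex has an in-edge. Vertex $v$ carries a query $q_v\in\mathbb R^d$, a key $k_v\in\mathbb R^d$ and a value $w_v\in\mathbb R^{d'}$. Their coordinates are the *inputs* $x_1,\dots,x_n$. For $e=(u\to v)$, put

$$
s_e=\langle q_v,k_u\rangle,\qquad a_e=\exp(s_e),\qquad
Z_v=\sum_{e=(u\to v)}a_e,\qquad
y_v=\frac1{Z_v}\sum_{e=(u\to v)}a_ew_u .
$$

Several heads with separate inputs correspond to disjoint copies of $G$.

Write $\nu_u$ and $z_v$ for the first coordinates of $w_u$ and $y_v$. A *loss* is a function $Y=\sum_v\varphi_v(z_v)$, where each $\varphi_v$ is a nonconstant real polynomial. Squared error against fixed labels is an example.

**Protocols.** Each vertex, with its inputs, is *owned* by one of $P$ workers. A worker may own nothing, like a serverless thread. Data that a worker does not own are *foreign* to it. Its *view* consists of its own inputs and the words it has received so far.

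A *smooth protocol* is a fixed finite sequence of real words. Each word goes from one worker to another and is a $C^\infty$ function of the sender's view. Smoothness prevents packing many reals into the digits of one. Local computation is free and may be tailored to $G$.

We require correctness only on some nonempty open set $U$ of inputs. A program with branches is therefore covered whenever an open set of inputs follows one smooth execution path. A protocol computes

- *the layer*, if each $y_v$ is a smooth function of some worker's final view;
- *a loss* $Y$, if $Y$ is a smooth function of some worker's final view;
- *the gradient* of $Y$, if for every $u$ the derivative $\partial Y/\partial\nu_u$ is a smooth function of the final view of the owner of $u$. The other partial derivatives need not be computed.

Let $r_j$ be the number of words that worker $j$ receives. The *traffic* is $Q=\sum_jr_j$ and the *load* is $\max_jr_j$. For a given placement, $\mathrm{OPT}$ denotes the least load of a smooth protocol that computes the layer.

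**Ghost Layouts.** Call the $2N$ queries and keys *items*. An edge $u\to v$ joins the items $k_u$ and $q_v$. A *layout* gives each worker $j$ a set $C_j$ of foreign items, its *ghosts*. An edge is *covered* if some worker has both of its items, each as an owned item or as a ghost.

Let $\gamma_\varepsilon$ be the minimum of $\max_j|C_j|$ over layouts that leave at most $\varepsilon|E|$ edges uncovered. It depends only on the graph, the placement and $\varepsilon$. Copying all keys everywhere gives $\gamma_\varepsilon\le\gamma_0\le N$.

## 3 Proof Overview

An ordinary derivative $\partial_i=\partial/\partial x_i$ obeys the chain rule at every worker. In characteristic $p$, the operators $\partial_i^{p},\partial_i^{p^2},\dots$ are also derivations. They kill every input and multiply each $a_e$ by a constant. They need not obey the chain rule through a worker's local functions: for instance, they kill $s_e$ but not $\exp(s_e)$.

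Now take a vector field along which worker $j$'s view is constant. Its iterated $p$-th powers also kill that view. Subtracting their ordinary parts gives derivations of the new kind that do obey the chain rule at $j$. We show that these can rescale the weights $a_e$ independently, except on a set $E_j$ whose scores have Jacobian rank at most $r_j$ in the foreign inputs. A set of such low rank is mostly covered by about $r_j/d$ ghosts.

Finally, apply one of these derivations for each worker. Every word is subject to the chain rule for the derivation belonging to its sender. The mixed derivative of the output therefore splits into about $2^{P+1}$ products per word. This bounds the number of edges outside all the sets $E_j$.

## 4 Replication Guarantee

**Theorem 1.** *Suppose a smooth protocol with $P$ workers computes the layer, a loss, or the gradient of a loss, exactly on a nonempty open set. Then for every $\varepsilon\in(0,1)$ there is a layout with*

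$$
(1-\varepsilon)\,d\,|C_j|\le r_j\qquad(j=1,\dots,P)
$$

*that leaves at most $2^{P+1}(Q+N)+Q/\varepsilon$ edges uncovered.*

The full proof is in Appendix A. The number of uncovered edges is controlled by the traffic, so it becomes a small fraction of $|E|$ as the degree grows.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. If $|E|/N\ge5P2^Pd/\varepsilon^2$, then for every placement*

$$
(1-\varepsilon)\,d\,\gamma_\varepsilon\ \le\ \mathrm{OPT}\ \le\ (d+d'+1)\,\gamma_0 .
$$

*The lower bound also holds for computing a loss or its gradient. The upper bound needs no degree assumption.*

*Proof.* A protocol of load at least $dN$ satisfies the lower bound because $\gamma_\varepsilon\le N$. Otherwise $Q<PdN$, and the layout of Theorem 1 misses at most

$$
(4\cdot2^P+1/\varepsilon)PdN\le5P2^PdN/\varepsilon\le\varepsilon|E|
$$

edges. Hence $\gamma_\varepsilon\le\max_j|C_j|$, which gives the lower bound.

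For the upper bound, take a layout that covers every edge, and assign each edge to one worker that covers it. Send $q_v$ to each worker with that query as a ghost. Send $(k_u,w_u)$ to each worker with that key as a ghost. The running sums $(\sum a_ew_u,\sum a_e)$ for $v$ start at its owner and visit each ghost of $q_v$ once. The last worker divides them. A worker receives $d+d'+1$ words per query ghost and $d+d'$ per key ghost. ∎

## 5 Consequences

In this section, all in-degrees and out-degrees equal $D$, and each worker owns $N/P$ vertices. Let $\lambda$ be the second largest singular value of the adjacency matrix, and let $\varepsilon\in(0,1/3)$.

### 5.1 Expanders

**Corollary 3.** *If $D\ge5P2^Pd/\varepsilon^2$ and $\lambda\le2\varepsilon D/\sqrt P$, then*

$$
\mathrm{OPT}\ge2dN\left(\frac{1-3\varepsilon}{\sqrt P}-\frac1P\right).
$$

*If $P$ is a square, then on any graph with this placement*

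$$
\mathrm{OPT}\le(2d+2d'+1)\,N\left(\frac1{\sqrt P}-\frac1P\right).
$$

*Proof.* Take a layout attaining $\gamma_\varepsilon$, and put $t=1/P+\gamma_\varepsilon/(2N)$. A worker with $A$ queries and $B$ keys has $A+B\le2Nt$. By the expander mixing lemma, it covers at most

$$
DAB/N+\lambda\sqrt{AB}\le DNt^2+\lambda Nt
$$

edges. Thus $(t+\lambda/(2D))^2\ge(1-\varepsilon)/P$, and the bound on $\lambda$ gives

$$
\gamma_\varepsilon\ge2N\left(\frac{1-2\varepsilon}{\sqrt P}-\frac1P\right).\tag{1}
$$

Theorem 2 now yields the lower bound.

For the upper bound, arrange the workers in a square grid. Give each worker the queries owned by its row and the keys owned by its column. This covers every edge, with $N(1/\sqrt P-1/P)$ ghosts of each kind per worker. Apply the protocol from Theorem 2. ∎

For every $D\ge3$, there are arbitrarily large graphs with $\lambda\le2\sqrt{D-1}$. They come from bipartite Ramanujan graphs [6], with the two sides used as keys and queries. For these graphs, the degree assumption implies the assumption on $\lambda$. The corollary therefore applies to bounded-degree families.

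It also gives a bound when $P$ is too large for the degree assumption. Suppose the hypotheses hold for a divisor $P_0$ of $P$. Merging the workers into $P_0$ equal groups multiplies the load by at most $P/P_0$. Hence

$$
\mathrm{OPT}\ge\frac{2dN}{P}\left((1-3\varepsilon)\sqrt{P_0}-1\right).
$$

### 5.2 Effects of Low Degree

At low degree, splitting the feature dimension, as in P3 [7], can beat ghosts.

**Proposition 4.** *If $P$ divides $d$ and $d'$, then $\mathrm{OPT}\le2(d+d')N/P+2DN$.*

*Proof.* Worker $j$ receives the $j$-th slice of every query, key and value, at most $(2d+d')N/P$ words. Divide the edges into $P$ equal groups. Each worker collects the partial scores of its group, at most $DN$ words, and adds them. It then receives the completed scores of the other groups, at most $DN$ words. Finally, it computes its slice of every output and sends it to the owner. Each owner receives at most $d'N/P$ further words. ∎

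For $d'=d\ge PD$, this load is at most $6dN/P$. Inequality (1) uses only the assumption on $\lambda$. On such expanders, the lower bound of Theorem 2 therefore fails whenever $(1-3\varepsilon)\sqrt P>4$. So the degree threshold must grow linearly in $d$, and Theorem 1 must allow uncovered edges.

### 5.3 Comparison with Cut Bounds

A cut argument splits the workers into two groups and bounds the words that cross between them. A group of $b$ workers can send out all its inputs and receive all its outputs with $2(d+d')bN/P$ words. Dividing a two-party bound among these workers thus gives at most $O((d+d')N/P)$ per worker. For $d'\le d$, Corollary 3 exceeds this by a factor of order $\sqrt P$.

## 6 Related Work

### 6.1 Communication Lower Bounds

Pebbling [8] and hypergraph partitioning [9] measure the communication of a prescribed set of operations. Saha and Ye [10] prove tight I/O bounds for dense attention by tracking the entries of the score matrix that an algorithm computes. Saha, Xu, Ye and Yu [11] bound the size of arithmetic circuits with exponentials and logarithms that compute transformers. Our protocols have free local computation and need not compute scores. Our bound also follows the structure of the given graph.

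The smooth model and its two-party rank bounds are due to Abelson [5] and were developed by Luo and Tsitsiklis [12]. Differential constraints on compositions of smooth functions go back to Hilbert and Ostrowski; see [13]. To our knowledge, this literature does not derive graph replication bounds for attention.

### 6.2 Origins of the Techniques

Reduction modulo primes and $p$-th powers of derivations are classical tools for differential equations and foliations [14, 15]. Lemma 1 uses standard rankings from differential algebra [16], and Proposition 5 is a form of Hochschild's identity [17]. Lemma 2 is modeled on Ax's theorem [18] and on the action of the Cartier operator on logarithmic forms.

Using one direction per worker follows Babai, Nisan and Szegedy [19], whose method also loses a factor exponential in the number of players. We finish that argument with Naslund's partition rank [20]. The Jacobian of the scores is the matrix completion analogue of a rigidity matrix [21]. The random ordering in Lemma 4 is a device from rigidity theory, used for example by Villányi [22]. Our contribution is the combination that extracts a graph partition from an arbitrary smooth protocol for attention.

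## 7 Conclusion

For one exact attention layer on a graph of high degree, every smooth protocol pays for a ghost layout that covers almost all edges. On good expanders, this identifies the optimal load up to the cost of moving values and partial outputs.

The degree threshold is exponential in $P$, so the result is asymptotic at the cluster sizes used by Dorylus. We do not know whether a polynomial threshold suffices. The proof does not cover approximate evaluation, savings across layers or epochs, linear aggregation, or the additive scores of the original graph attention network.

## Appendix A: Full Proof

We prove Theorem 1 in four steps:

1. Lemma 1 moves the protocol's identities to a field of large prime characteristic.
2. Lemma 2 assigns to each worker an edge set of low rank.
3. Lemma 3 shows that few edges are left unassigned.
4. Lemma 4 covers most of each assigned set with ghosts.

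### A.1 Preliminaries

We use two published facts.

**Fact A** (Chevalley's theorem and [23, Théorème 9.7.7]). *If $B$ is a domain of characteristic zero that is finitely generated as a ring, then $B/pB$ is nonzero and reduced for all but finitely many primes $p$.*

**Fact B** (Naslund [20]). *Let $A$ be a finite set, $K$ a field and $k\ge2$. Let $H:A^k\to K$ be nonzero exactly when all its arguments are equal. Suppose $H$ is a sum of $R$ terms, each the product of a function of a nonempty proper subset of the arguments and a function of the remaining arguments. Then $R\ge|A|$.*

In characteristic $p$, the Leibniz formula shows that the $p$-th power of a derivation is a derivation. We need its explicit form.

**Proposition 5.** *Let $\delta_1,\dots,\delta_k$ be commuting derivations of a field $K$ of characteristic $p$. For $\theta=\sum_i\xi_i\delta_i$ with $\xi_i\in K$,*

$$
\theta^p=\sum_i\xi_i^p\,\delta_i^p+\sum_i\theta^{p-1}(\xi_i)\,\delta_i .
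$$

*Proof.* Expand formally to get $\theta^p=\sum_{1\le|\alpha|\le p}c_\alpha\delta^\alpha$, and put $c(T)=\sum c_\alpha T^\alpha$. Induction on the power shows that the degree-$p$ part of $c$ is $(\sum\xi_iT_i)^p=\sum\xi_i^pT_i^p$, and that its linear part is $\sum\theta^{p-1}(\xi_i)T_i$.

Adjoin indeterminate constants $T_i,T_i'$, and indeterminates $f,f'$ with $\delta_if=T_if$ and $\delta_if'=T_i'f'$. Applying the derivation $\theta^p$ to $ff'$ gives $c(T+T')=c(T)+c(T')$. An additive polynomial contains only monomials $T_i^{p^b}$. Hence there are no other terms. ∎

### A.2 Lemma 1: Reduction Modulo a Prime

In each case of Theorem 1, there are a loss and *results* $Y_1,\dots,Y_P$, with $Y_j$ a smooth function of worker $j$'s final view, such that on $U$

$$
\sum_jY_j=\sum_v\varphi_v(z_v).\tag{2}
$$

For the layer, let each worker add up the $z_v$ that it outputs, counting each $v$ once. For a loss, let all results but one be zero. For the gradient, let $Y_j$ be the sum of $\nu_u\,\partial Y/\partial\nu_u$ over the vertices that $j$ owns. Since $z_v$ is linear in the $\nu_u$, these results add up to $\sum_vz_v\varphi_v'(z_v)$. This is again a loss, and we rename its polynomials $\varphi_v$.

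Let $m$ be a word or result produced by worker $j$. The chain rule gives smooth functions $c_{m,m'}$ on $U$ with

$$
\partial_im=\sum_{m'}c_{m,m'}\,\partial_im'\qquad(i=1,\dots,n),\tag{3}
$$

where $m'$ ranges over the view from which $m$ is computed. We also have

$$
\partial_ix_k=\mathbf 1_{i=k},\qquad
\partial_ia_e=(\partial_is_e)a_e,\qquad
Z_vz_v=\sum_{e=(u\to v)}a_e\nu_u .\tag{4}
$$

Let $E^+$ be the set of edges whose head has in-degree at least two, so that $|E\setminus E^+|\le N$. Let $h$ be the product of all $a_e$, all $Z_v$, all $\varphi_v'(z_v)$, and all $\nu_u-z_v$ with $(u\to v)\in E^+$. Each factor is a real-analytic function on $\mathbb R^n$ that is not identically zero. So the same holds for $h$.

Let $R_0\subset C^\infty(U)$ be the ring generated by the inputs, the $a_e$, the $z_v$, the words, the results, the $c_{m,m'}$, the coefficients of the $\varphi_v$, and all their partial derivatives.

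**Lemma 1.** *For every sufficiently large prime $p$, there are a field $K$ of characteristic $p$ with commuting derivations $\partial_1,\dots,\partial_n$ and a ring homomorphism $R_0\to K$ that commutes with the derivations and does not kill $h$.*

*Proof.* **Passing to a domain.** The ring $R_0$ is countable, and the boundary of the zero set of each element is closed and nowhere dense. By Baire's theorem, some $x^0\in U$ lies on none of these boundaries. An element that vanishes at $x^0$ then vanishes near $x^0$. Thus the kernel of evaluation at $x^0$ is a prime ideal stable under every $\partial_i$. It does not contain $h$, by analyticity. Let $R$ be the quotient, a domain of characteristic zero.

**Passing to finitely many relations.** Index the generators by symbols $\partial^\alpha f$, where $f$ runs over the finite list of functions above. Order the symbols first by $|\alpha|$, then by $f$, then lexicographically by $\alpha$. Each symbol has finitely many predecessors, and differentiation preserves the order.

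Call a symbol $\sigma$ *bound* if its value in $R$ is algebraic over the field generated by the earlier values. In that case there is a polynomial $\Phi_\sigma$, with coefficients in the ring generated by the earlier values, such that $\Phi_\sigma(\sigma)=0$ and $\Phi_\sigma'(\sigma)\ne0$. Repeated differentiation shows that for every $\beta\ne0$,

$$
\Phi_\sigma'(\sigma)\,\partial^\beta\sigma\ \in\ \mathbb Z[\text{values of symbols preceding }\partial^\beta\sigma].\tag{5}
$$

By Dickson's lemma, there are finitely many bound symbols $\sigma_1,\dots,\sigma_l$ such that every bound symbol is some $\partial^\beta\sigma_i$. Put $h'=h\prod_i\Phi_{\sigma_i}'(\sigma_i)$. Choose a finite initial segment of symbols that contains the $\sigma_i$ and suffices to express $h$. Let $B$ be the ring generated by its values and $1/h'$.

By (5), each later bound symbol lies in the ring generated by $B$ and its predecessors. Every other later symbol is transcendental over its predecessors. Therefore $R[1/h']$ is a polynomial ring over $B$, possibly in infinitely many variables.

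**Passing to a field.** By Fact A, the ring $\bar R=R[1/h']/(p)$ is nonzero and reduced for all large $p$. It inherits the derivations. Let $\mathfrak q$ be a minimal prime of $\bar R$. Since $\bar R$ is reduced, for each $f\in\mathfrak q$ there is $g\notin\mathfrak q$ with $fg=0$. Then $g\,\partial_if=-f\,\partial_ig\in\mathfrak q$, so $\partial_if\in\mathfrak q$. The derivations therefore pass to the fraction field $K$ of $\bar R/\mathfrak q$, in which $h$ is invertible. ∎

Fix such a prime $p>n$, and keep the same names for the images in $K$. Identities (2)–(4) hold in $K$. Put $F=K^p$, a subfield killed by every derivation.

A nonzero polynomial $f\in F[T_1,\dots,T_n]$ of total degree less than $p$ satisfies

$$
f(x_1,\dots,x_n)\ne0.\tag{6}
$$

Indeed, if $cT^\alpha$ is a term of top degree, then $\partial^\alpha(f(x))=\alpha!\,c\ne0$.

### A.3 Lemma 2: The Edges of a Worker

Let $\mathfrak g$ be the $F$-span of the derivations $\partial_i^{p^b}$ with $b\ge1$. Its elements commute with one another. They kill $F$, the inputs and the coefficients of the $\varphi_v$. Since $\partial_i^2s_e=0$, we have

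$$
\partial_i^{p^b}a_e=(\partial_is_e)^{p^b}a_e\qquad(b\ge0).\tag{7}
$$

Hence every $X\in\mathfrak g$ satisfies $Xa_e=L_e(X)a_e$ with $L_e(X)\in F$. Write $L(X)=(L_e(X))_{e\in E}$.

For $E^*\subseteq E$, let $\operatorname{rk}_j(E^*)$ be the rank over $F(T)$ of the Jacobian of the polynomials $(s_e(T))_{e\in E^*}$ with respect to the variables foreign to $j$. Add a dummy worker $0$ that owns, sends and receives nothing, so that $r_0=0$.

**Lemma 2.** *For each $j\in\{0,\dots,P\}$, there are an $F$-subspace $\mathfrak g_j\subseteq\mathfrak g$ and a set $E_j\subseteq E$ such that:*

1. *$Xm=\sum_{m'}c_{m,m'}Xm'$ for every $X\in\mathfrak g_j$ and every word or result $m$ produced by $j$;*
2. *the map $X\mapsto(L_e(X))_{e\notin E_j}$ sends $\mathfrak g_j$ onto $F^{E\setminus E_j}$;*
3. *$\operatorname{rk}_j(E_j)\le r_j$.*

*In particular, $E_0=\emptyset$.*

*Proof.* **The derivations.** Let $\Theta$ consist of the derivations $\theta=\sum_i\xi_i\partial_i$, with $\xi_i\in K$, that kill every entry of worker $j$'s final view. Equivalently, $\xi$ is supported on the foreign inputs and satisfies the $r_j$ linear equations given by the received words. By (3), $\theta$ also kills every word and result produced by $j$. The derivations $\theta_b=\theta^{p^b}$ kill all these elements too.

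Define $\mu_b(\theta)=(\theta_ba_e/a_e)_{e\in E}\in K^E$. We claim that

$$
\theta_b=\sum_i\theta_b(x_i)\,\partial_i+X_b(\theta),\qquad X_b(\theta)\in\mathfrak g,\tag{8}
$$

where

$$
X_0(\theta)=0,\qquad L(X_{b+1}(\theta))=\mu_b(\theta)^{(p)}.\tag{9}
$$

Here $(p)$ denotes the entrywise $p$-th power.

For $b=0$, (8) is immediate. Given (8) for $b$, write $\theta_b=\sum_k\zeta_k\delta_k$, where the $\delta_k$ are the $\partial_i$ and finitely many of their iterated $p$-th powers. The coefficients of the latter lie in $F$, so $\theta_b$ kills them. Proposition 5 then shows that $\theta_b^p$ is a $K$-combination of the $\partial_i$ plus

$$
X_{b+1}(\theta):=\sum_k\zeta_k^p\delta_k^p\in\mathfrak g .
$$

Evaluating at $x_i$ identifies the coefficient of $\partial_i$. By (7), $\delta_k^pa_e/a_e=(\delta_ka_e/a_e)^p$, which gives (9). This proves the claim.

Let $\mathfrak g_j$ be the $F$-span of all $X_b(\theta)$ with $b\ge0$ and $\theta\in\Theta$. The identity in part 1 holds for $\theta_b$, because both sides vanish. It holds for $K$-combinations of the $\partial_i$ by (3). By (8), it holds on $\mathfrak g_j$.

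**A dimension count.** Let $J=(\partial_is_e)$ be the matrix over $K$ with rows indexed by edges and columns indexed by foreign inputs. Since $\theta_b$ kills the owned inputs, (8) gives

$$
\mu_b(\theta)=J\xi^{(b)}+L(X_b(\theta)),\qquad \xi^{(b)}=(\theta_bx_i)_{i\text{ foreign}}.\tag{10}
$$

Consider two annihilators in $K^E$:

$$
\mathcal B=\{\mu_b(\theta):b\ge0,\ \theta\in\Theta\}^\perp,\qquad
\mathcal A=L(\mathfrak g_j)^\perp .
$$

Taking entrywise $p$-th powers raises every minor of a matrix to its $p$-th power, and so preserves rank. By (9), $\dim\mathcal A=\dim\mathcal B$.

Let $\rho\in\mathcal B$. By (10) with $b=0$, the vector $J^{\mathsf T}\rho$ annihilates the solution space of the $r_j$ equations defining $\Theta$. Hence $\dim J^{\mathsf T}\mathcal B\le r_j$. The space $\mathcal B'=\mathcal B\cap\ker J^{\mathsf T}$ thus has codimension at most $r_j$ in $\mathcal B$.

By (10) for all $b$, we have $\mathcal B'\subseteq\mathcal A$. Therefore

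$$
\dim J^{\mathsf T}\mathcal A\le\dim\mathcal A-\dim\mathcal B'
=\dim\mathcal B-\dim\mathcal B'\le r_j.\tag{11}
$$

**From a subspace to an edge set.** Give the items distinct powers of two as weights $\omega(g)$. Let $\omega(e)$ be the sum of the weights of the two items of $e$. Distinct edges have distinct weights.

The space $\mathcal A$ is defined by equations over $F$. It therefore has a reduced echelon basis $\{\rho^e:e\in E_j\}\subset F^E$, taken in order of decreasing weight. This defines $E_j$. The vector $\rho^e$ has entry $1$ at $e$, and its other nonzero entries are at lighter edges outside $E_j$.

The subspace $L(\mathfrak g_j)$ is the annihilator in $F^E$ of these basis vectors. Its coordinates outside $E_j$ can thus be prescribed freely. This proves part 2.

For $e\in E_j$, put $f_e(T)=\sum_{e'}\rho^e_{e'}s_{e'}(T)\in F[T]$. By (11), the Jacobian of the $f_e$ in the foreign variables has rank at most $r_j$ at $T=x$. Its entries are linear, so its minors have degree at most $n<p$. By (6), all minors of size $r_j+1$ vanish as polynomials.

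Let $\tau$ be a new indeterminate. Multiply the variables of each item $g$ by $\tau^{\omega(g)}$, and divide $f_e$ by $\tau^{\omega(e)}$. This substitutes variables in the Jacobian and rescales its rows and columns, so those minors still vanish. The new $f_e$ is a polynomial in $T$ and $\tau^{-1}$, and it equals $s_e$ at $\tau^{-1}=0$. This proves part 3.

Finally, every edge has $\operatorname{rk}_0(\{e\})=1$, while $r_0=0$. So $E_0$ is empty. ∎

### A.4 Lemma 3: Few Edges Are Unassigned

**Lemma 3.** *At most $2^{P+1}(Q+N)$ edges lie outside $E_1\cup\dots\cup E_P$.*

*Proof.* Put $E'=E^+\setminus\bigcup_jE_j$ and $I=\{0,\dots,P\}$. For $j\in I$ and $e\in E'$, use Lemma 2(2) to choose $X_{j,e}\in\mathfrak g_j$ with

$$
L_{e'}(X_{j,e})=\mathbf 1_{e'=e}\qquad\text{for all }e'\notin E_j.\tag{12}
$$

For $f\in K$ and $S\subseteq I$, define a $K$-valued function on $(E')^I$ by

$$
[f]_S(e_0,\dots,e_P)=\Big(\prod_{j\in S}X_{j,e_j}\Big)f .
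$$

It depends only on the arguments in $S$. The derivations commute, and the Leibniz rule reads $[fg]_S=\sum_{S'\subseteq S}[f]_{S'}[g]_{S\setminus S'}$.

Let $\mathcal I$ be the $K$-vector space of functions of the form

$$
\sum_f\ \sum_{\emptyset\ne S\subsetneq I}[f]_S\,\psi_{f,S}.\tag{13}
$$

Here $f$ ranges over the $Q$ words and the $N$ elements $z_v$, and $\psi_{f,S}$ is any function of the arguments outside $S$. The sum has at most $(2^{P+1}-2)(Q+N)$ terms.

**The protocol side.** We show that $[m]_I\in\mathcal I$ for every word and result $m$, by induction in the order of production. Suppose worker $j$ produces $m$. Apply Lemma 2(1) with $X=X_{j,e_j}$, and then apply the other derivations. This gives

$$
[m]_I=\sum_{m'}\ \sum_{S\ni j}[m']_S\,[c_{m,m'}]_{I\setminus S}.
$$

If $m'$ is an input, its terms vanish. If $m'$ is an earlier word, the terms with $S\ne I$ lie in $\mathcal I$ by definition, and the term with $S=I$ lies in $\mathcal I$ by induction. By (2), it follows that

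$$
\sum_v[\varphi_v(z_v)]_I\in\mathcal I.\tag{14}
$$

**The attention side.** Write $\Lambda_e=\prod_{j\in I}L_e(X_{j,e_j})$. All the factors lie in $F$, so $[a_e]_I=a_e\Lambda_e$. Apply $[\,\cdot\,]_I$ to the last identity in (4). Modulo $\mathcal I$, we get

$$
Z_v[z_v]_I+z_v\sum_{e=(u\to v)}a_e\Lambda_e\ \equiv\sum_{e=(u\to v)}\nu_ua_e\Lambda_e .
$$

Next, $X\varphi_v(z_v)=\varphi_v'(z_v)Xz_v$ for every $X\in\mathfrak g$. Using this for $X_{0,e_0}$ and then applying the other derivations gives $[\varphi_v(z_v)]_I\equiv\varphi_v'(z_v)[z_v]_I$. Together with (14), these congruences show that

$$
H:=\sum_{e\in E}\kappa_e\Lambda_e\in\mathcal I,\qquad
\kappa_{u\to v}=\frac{\varphi_v'(z_v)\,a_{u\to v}\,(\nu_u-z_v)}{Z_v}.
$$

Since $E_0=\emptyset$, equation (12) for $j=0$ removes every summand except $e=e_0$. The edge $e_0$ lies outside all the $E_j$, so (12) gives

$$
H(e_0,\dots,e_P)=\kappa_{e_0}\,\mathbf 1_{e_0=e_1=\dots=e_P}.
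$$

Moreover, $\kappa_e\ne0$ on $E'$, because $h\ne0$ in $K$. Fact B and (13) yield $|E'|\le(2^{P+1}-2)(Q+N)$. Adding the at most $N$ edges outside $E^+$ proves the lemma. ∎

### A.5 Lemma 4: From Rank to Ghosts

**Lemma 4.** *For every worker $j$, every $E^*\subseteq E$ and every $\varepsilon\in(0,1)$, there is a set $C$ of foreign items with*

$$
(1-\varepsilon)\,d\,|C|+\varepsilon M\le\operatorname{rk}_j(E^*),
$$

*where $M$ counts the edges of $E^*$ that have an item neither owned by $j$ nor in $C$.*

*Proof.* View $E^*$ as a simple bipartite graph on the items. Take any ordering that lists the owned items first. Let $\beta(g)$ be the number of neighbors that precede $g$. We claim that

$$
\operatorname{rk}_j(E^*)\ge\sum_{g\text{ foreign}}\min\{d,\beta(g)\}.\tag{15}
$$

For each foreign $g$, select $\min\{d,\beta(g)\}$ edges to earlier items. In the $d$ Jacobian columns belonging to $g$, these rows are the variable vectors of at most $d$ distinct neighbors, so they are linearly independent. The rows selected for earlier items vanish in these columns. The selected rows are thus block triangular and independent, which proves (15).

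Put $\Delta=\lfloor d/\varepsilon\rfloor\ge d$. Repeatedly delete a foreign item that has fewer than $\Delta$ remaining edges. Let $C$ be the set of surviving foreign items. List the owned items first, then $C$ in uniformly random order, then the deleted items in reverse order of deletion.

For a deleted item, $\beta(g)$ is the number of edges deleted with it. Hence $\beta(g)<\Delta$ and $\min\{d,\beta(g)\}\ge\varepsilon\beta(g)$. The deleted items contribute at least $\varepsilon M$ to (15).

An item $g\in C$ has at least $\Delta$ neighbors that are owned or in $C$. In a uniformly random ordering of all these items, the number of $\Delta$ fixed neighbors that precede $g$ is uniform on $\{0,\dots,\Delta\}$. Moving the owned items to the front cannot decrease this number. Thus

$$
\mathbb E\min\{d,\beta(g)\}\ge d-\frac{d(d+1)}{2(\Delta+1)}\ge(1-\varepsilon)d .
$$

Taking expectations in (15) completes the proof. ∎

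### A.6 Proof of Theorem 1

Use Lemma 1 to pass to the field $K$, and take the sets $E_1,\dots,E_P$ from Lemma 2. Apply Lemma 4 to each $E_j$, obtaining $C_j$ and $M_j$. By Lemma 2(3),

$$
(1-\varepsilon)\,d\,|C_j|+\varepsilon M_j\le r_j .
$$

The sets $C_j$ therefore have the required sizes, and worker $j$ covers all but at most $r_j/\varepsilon$ edges of $E_j$. By Lemma 3, at most $2^{P+1}(Q+N)$ edges belong to no $E_j$. The layout thus leaves at most

$$
2^{P+1}(Q+N)+\sum_j\frac{r_j}{\varepsilon}=2^{P+1}(Q+N)+\frac Q\varepsilon
$$

edges uncovered. ∎
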